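# Policies as Instruments: The Sample Complexity of Reinforcement Learning under Partial $q^\pi$-Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

In many sequential decision problems the learner must choose from a restricted class of policies, and a linear model of action values is credible only for those policies. This assumption, *partial $q^\pi$-realizability*, is known to make learning computationally hard, but its sample complexity has been open. We show that the worst-case answer is governed by the *width* $w$ of the class, which measures how freely its policies can be spliced together. With $d$ features, horizon $H$ and $N$ decision rules per stage, we obtain regret $\widetilde O(dH^{3/2}\sqrt{(d+\log N)wT})$ over $T$ episodes against the best policy in the class. This needs no simulator, no coverage condition and no optimal policy in the class. We also prove an $\Omega(\sqrt{wT})$ lower bound with $d,H=O(\log w)$. In particular, greedy policies with one parameter per stage can be learned from polynomially many episodes, whereas greedy policies with a shared parameter can require exponentially many, even with two actions. Our algorithm uses each deployed policy as an instrumental variable, and it extends to processes whose state is hidden.

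## 1 Introduction

Decision-makers who use reinforcement learning (RL) are rarely free to deploy an arbitrary policy. A clinic follows approved protocols, a lender uses rules it can explain, and a controller acts only on what its sensors report. It is then natural to model the values of the permitted policies and to compete with the best of them.

The theory of linear value approximation has concentrated on two extremes. If *every* policy has linear action values, polynomially many online episodes suffice (Weisz et al., 2023). If only the *optimal* policy does, exponentially many can be necessary (Weisz et al., 2021; Wang et al., 2021). Karimi and Tan (2025) introduced partial $q^\pi$-realizability to study the range in between, and showed that it is NP-hard. Their results concern running time. To our knowledge, it has remained open how much *data* the problem requires.

We determine this up to polynomial factors, in terms of one combinatorial parameter of the class. Our key observation concerns two combinations of deployed policies that produce the same mean features and reward at one stage, but different mean features at the next. Their difference must be orthogonal to the value parameter of every policy whose later rules can be spliced on. The parameters have only $d$ dimensions, so few such differences can matter when splicing is unrestricted. When no splicing is allowed, we show that linearity can be useless.

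### 1.1 Our Setting

As a running example, consider a clinic that sees each patient $H$ times and applies one of $N$ approved dosing rules at each visit.

**Episodes.** The environment is an unknown Markov decision process (MDP). An episode starts from a state $s_1$ drawn from a fixed distribution. At stage $h\in[H]$ the learner sees $s_h$, takes an action $a_h$, receives a reward $r_h\ge0$ and moves to $s_{h+1}$. From any state, the remaining rewards sum to at most 1. The state and action spaces may be infinite.

**Policies.** A *rule* maps states to actions, and a policy $\pi=(\pi_1,\dots,\pi_H)$ is a sequence of rules. The learner is given a class $\Pi$. Let $U_h$ be the set of rules that its members use at stage $h$, and assume $|U_h|\le N$. We write $J(\pi)$ for the expected return of $\pi$. We write $Q_h^\pi(s,a)$ for the expected reward from stage $h$ onward when $a$ is taken in $s$ and $\pi$ is followed afterwards.

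**Linear values.** The learner knows features $\phi_h(s,a)\in\mathbb R^d$ of norm at most 1, and a bound $B\ge1$.

**Definition 1.1** (Partial $q^\pi$-realizability; Karimi and Tan, 2025). For every $\pi\in\Pi$ and $h\in[H]$ there is a vector $\theta_h^\pi$ with $\|\theta_h^\pi\|\le B$ such that
$$Q_h^\pi(s,a)=\langle\theta_h^\pi,\phi_h(s,a)\rangle\quad\text{for all }s,a.$$

The function $Q_h^\pi$ depends only on the suffix $\pi_{>h}$, and we choose $\theta_h^\pi$ to do the same.

**Objective.** Let $\pi^*$ maximize $J$ over $\Pi$. It need not be optimal in the MDP. The *gap* of a policy $\pi$ is $J(\pi^*)-J(\pi)$, and the *regret* is the sum of the gaps of the policies played.

**Splicing.** The following quantity depends only on $\Pi$.

**Definition 1.2** (Width). The width of $\Pi$ is the least $w$ for which there are labelings $\chi_1,\dots,\chi_H:\Pi\to[w]$ such that
$$\chi_h(\pi)=\chi_h(\pi')\quad\Longrightarrow\quad(\pi_{\le h},\pi'_{>h})\in\Pi .$$

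Equivalently, at every stage the prefix–suffix pairs of $\Pi$ form a union of $w$ rectangles. This is the cover number of communication complexity (Kushilevitz and Nisan, 1997). In our example:

- If the clinic may choose any rule at any visit, then $w=1$, although $|\Pi|=N^H$.
- If at most $m$ visits may use an intensive rule, then $w\le m+1$. The label counts the intensive visits so far.
- If one rule must be used at all $H\ge2$ visits, then $w=N$.

### 1.2 Overview of Results

**Learning classes of small width.** In Section 2 we obtain regret $\widetilde O(dH^{3/2}\sqrt{(d+\log N)wT})$. The bound does not depend on the number of states or actions. The algorithm plays only policies in $\Pi$ and changes policy $\widetilde O(wdH)$ times.

**The cost of width.** In Section 3 we embed a $w$-armed bandit in a partially realizable MDP with $d,H=O(\log w)$. This forces $\Omega(\sqrt{wT})$ regret. It also forces $\Omega(w/\varepsilon^2)$ samples to reach gap $\varepsilon$, even with a simulator. A second construction gives an exponential lower bound with two actions. Both use the greedy classes of Karimi and Tan, and neither needs a complexity assumption.

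**Hidden states.** In Section 4 we drop the Markov property and the known feature map. It suffices to see a noisy, possibly confounded measurement after each action.

### 1.3 Related Work

When all policies have linear action values, sample-efficient algorithms are known with a simulator (Lattimore et al., 2020; Yin et al., 2022) and online (Weisz et al., 2023; Mhammedi, 2024). Ke et al. (2026) give a computationally efficient algorithm for deterministic transitions.

The upper bound closest to ours is that of Weisz et al. (2023), who use $\widetilde O(d^7H^{11}/\varepsilon^2)$ steps with per-step rewards in $[0,1]$. We share their idea of turning a failed consistency check into a linear constraint on the value parameters. Their analysis skips states at which all actions are nearly equivalent, and it applies realizability to policies built state by state for this purpose. Definition 1.1 does not cover those policies. We apply realizability only to splices of members of $\Pi$.

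Our first lower bound uses nearly orthogonal vectors and geometrically shrinking values, as in Weisz et al. (2021) and Wang et al. (2021). Our second uses a walk on a hypercube, as in Weisz et al. (2022). Those constructions make the optimal policy linear, whereas we must make a whole class linear at once. Jia et al. (2023) study learning relative to a policy class with no assumption on values.

Optimistic elimination by average Bellman errors is due to Jiang et al. (2017), and Dong et al. (2020) obtain $\sqrt T$ regret by adapting the precision of the tests. These methods, like the partially observed framework of Uehara et al. (2022), assume that the Bellman errors of *incorrect* hypotheses have low rank. We make no such assumption. Our counting argument uses elliptical potentials (Abbasi-Yadkori et al., 2011; Russo and Van Roy, 2013). Bradtke and Barto (1996) apply instrumental variables (IV) to Bellman equations, with the current features as the instrument. We use the deployed decision rule as the instrument, as Harris et al. (2022) do in single-stage regression with strategic agents.

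## 2 IV Regression through Deployed Policies

The Bellman equation of a policy in $\Pi$ is a linear relation between current features, reward and next features. Its noise is correlated with the next features, but has mean zero whichever policy collected the data. The identity of that policy is therefore a valid instrument. We isolate this property so that we can reuse it in Section 4.

By convention, $x_0=e_1$, $r_0=0$ and $\theta_0^\pi=J(\pi)e_1$, where $e_1$ is the first basis vector. All vectors with index $H+1$ are zero.

**Definition 2.1** (Probe). Let $\sigma\ge1$. A $\sigma$-probe of $\mu\in\Pi$ is an experiment, independent of the past given $\mu$, that returns

- numbers $r_1,\dots,r_H\ge0$ whose sum is at most 1 and has mean $J(\mu)$, and
- vectors $y_h(u)\in\mathbb R^d$ of norm at most $\sigma$, for $h\in[H]$ and $u\in U_h$.

With $x_h=y_h(\mu_h)$, we require for every $\pi\in\Pi$ and $0\le h\le H$ that
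$$\xi_h(\pi)=\langle\theta_h^\pi,x_h\rangle-r_h-\langle\theta_{h+1}^\pi,y_{h+1}(\pi_{h+1})\rangle \tag{1}$$
has mean zero and absolute value at most $\sigma$.

One episode of $\mu$ is a 2-probe, with $y_h(u)=\phi_h(s_h,u(s_h))$. Indeed, each term of (1) then lies in $[0,1]$, and the mean vanishes by the Bellman equation for $\pi$.

Given a budget of $T$ probes and $\delta\in(0,1)$, set
$$L=\lceil2\log_2(2\sigma BT)\rceil,\qquad \beta=2\sigma\sqrt{2dL\ln(3T^2)+\ln(3HN/\delta)},\qquad \gamma=4\beta\sqrt{dL},\qquad\lambda=\frac1{2B^2}.$$

The algorithm runs in batches. Batch $i$ consists of $n_i$ probes of one policy $\pi^i$. Let $X_h^i$, $R_h^i$ and $Y_h^i(u)$ be the sums of $x_h$, $r_h$ and $y_h(u)$ over the batch, each divided by $\sqrt{n_i}$. A *hypothesis* is a pair $(\pi,\theta)$ with $\pi\in\Pi$, $\theta=(\theta_0,\dots,\theta_H)$ and $\|\theta_h\|\le B$ for all $h$. Its residual on batch $i$ is
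$$\zeta_h^i(\pi,\theta)=\langle\theta_h,X_h^i\rangle-R_h^i-\langle\theta_{h+1},Y_{h+1}^i(\pi_{h+1})\rangle .$$

We maintain sets of batches $I_0,\dots,I_H$, which serve as instruments, and a list of vectors $C_{h,\ell}$ for each $h\in[H]$ and $\ell\in[w]$. All start empty. Until the budget is spent, batch $k$ proceeds as follows.

1. Choose a hypothesis $(\pi^k,\theta^k)$ that maximizes $\langle\theta_0,e_1\rangle$ subject to
$$\sum_{i\in I_h}\zeta_h^i(\pi,\theta)^2\le\beta^2\qquad\text{for all }0\le h\le H, \tag{2}$$
$$|\langle\theta_h,\nu\rangle|\le2\beta\qquad\text{for all }h\in[H]\text{ and }\nu\in C_{h,\chi_h(\pi)}. \tag{3}$$
If there is none, spend the remaining budget on any fixed policy.
2. Probe $\pi^k$ until $\zeta_h^k(\pi^k,\theta^k)>\gamma$ for some $h$, computing the residual on the probes made so far. Fix such an $h$.
3. Let $Z^i=(X_h^i,R_h^i)\in\mathbb R^{d+1}$ and $\Lambda=\lambda I+\sum_{i\in I_h}Z^i(Z^i)^\top$. If $(Z^k)^\top\Lambda^{-1}Z^k>1$, add $k$ to $I_h$.
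4. Otherwise, let $c_i=(Z^i)^\top\Lambda^{-1}Z^k$ and append
$$\nu=\sum_{i\in I_h}c_i\,Y_{h+1}^i(\pi_{h+1}^k)-Y_{h+1}^k(\pi_{h+1}^k)$$
to the list $C_{h+1,\chi_{h+1}(\pi^k)}$.

In Step 3 the new policy has moved the features in a new direction, so it is a useful instrument. In Step 4 the earlier instruments already reproduce its effect at stage $h$, and $\nu$ records how they differ from it at stage $h+1$.

**Theorem 2.2.** *Suppose $\Pi$ has width $w$ and $\sigma$-probes are available. The algorithm uses at most $5wdHL$ batches. With probability at least $1-\delta$, the gaps of the $T$ probed policies sum to at most*
$$27\,\beta\,dL\,H^{3/2}\sqrt{wT}.$$
*On the same event, the policy of a longest batch has gap at most this quantity divided by $T$.*

*Proof Sketch.* Suppose $\pi^k$ and $\pi^*$ have the same label at stage $h+1$. Their splice lies in $\Pi$, and its Bellman equation shows that $\langle\theta_{h+1}^{\pi^*},\nu\rangle$ is small. The true hypothesis thus remains feasible. The same calculation shows that $\langle\theta_{h+1}^k,\nu\rangle$ is large, which can happen only $dL$ times per list. Finally, Step 2 limits the regret of a batch of length $n$ to $O(H\gamma\sqrt n)$. The full proof is in Appendix A.

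Taking $\sigma=2$ gives our main upper bound. Throughout, $\widetilde O$ hides logarithmic factors other than the displayed $\log N$.

**Corollary 2.3.** *Under partial $q^\pi$-realizability, with probability at least $1-\delta$, the regret over $T$ episodes is*
$$\widetilde O\Big(dH^{3/2}\sqrt{(d+\log N)\,w\,T}\Big).$$
*A policy in $\Pi$ with gap at most $\varepsilon$ is found from $\widetilde O\big(w\,d^2H^3(d+\log N)/\varepsilon^2\big)$ episodes.*

## 3 (In)tractability of (Un)tied Policy Classes

Karimi and Tan consider rules of the form $s\mapsto\arg\max_a\langle\phi'(s,a),\vartheta\rangle$. Here $\phi'$ is a second feature map, $\vartheta$ ranges over $\mathbb R^{d'}$, and the lowest-indexed action wins among maximizers. We call the resulting class *tied* if one $\vartheta$ serves all stages, as in their definition. We call it *untied* if each stage has its own parameter.

An untied class has width 1. With $S$ states and $A$ actions, a rule is determined by at most $SA^2$ linear comparisons, so Sauer's lemma gives $\log N=O(d'\log(SA))$. Corollary 2.3 is then polynomial even for exponentially large state spaces. The NP-hard instances of Karimi and Tan have width 1, because each stage reads a separate coordinate of $\vartheta$. Their difficulty is therefore purely computational.

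General tied classes are hard for statistical reasons. In both theorems below the learner knows $\phi$ and $\Pi$, and may play and output policies outside $\Pi$. A *simulator query* returns a reward and a next state for a stage, state and action of the learner's choice.

**Theorem 3.1.** *Let $w\ge2$, $d\ge\lceil196\ln w\rceil+2$ and $H\ge\lceil\log_2w\rceil+2$. There are a tied greedy class of size and width $w$, a feature map, and a family of MDPs satisfying Definition 1.1 with $B=2$, for which the following hold.*

1. *For $T\ge w$, every learner has expected regret at least $\sqrt{wT}/170$ on some member of the family.*
2. *Let $\varepsilon\le1/72$. A learner that uses at most $w/(16000\,\varepsilon^2)$ episodes or simulator queries outputs, on some member, a policy with gap above $\varepsilon$ with probability at least $1/4$.*

*Proof Sketch.* Policy $j$ always plays action $j$. The first action pulls a bandit arm, whose prize is a ticket that only the matching policy redeems. By itself this would make the matrix of first-stage action values diagonal, and hence of rank $w$. We fill in its off-diagonal entries with penalties that reduce the rank to $O(\log w)$. Each stage defers its own corrections to the next at half the scale, until all of them fit into one transition. The full proof is in Appendix B.1.

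Thus the dependence of Corollary 2.3 on $w$, $T$ and $\varepsilon$ is optimal up to logarithms, for all widths up to $\exp(\Omega(\min\{d,H\}))$. Theorem 3.1 uses $w$ actions, but a large action set is not needed for intractability.

**Theorem 3.2.** *Let $p$ be a positive multiple of 4. There are a tied greedy class with two actions, $d'=p+1$ and $\log|\Pi|=O(p^2)$, a feature map, and a family of MDPs satisfying Definition 1.1 with $d=3p+2$, $H=(p+1)^2$ and $B=\sqrt d$, for which the following holds. If a learner uses $T$ online episodes and, on every member, outputs a policy with gap at most $1/10$ with probability at least $1/2$, then*
$$T+1\ge\frac{e^{p/8}}{14p^2}.$$

*Proof Sketch.* The state is a point of the hypercube, and the learner accepts or declines random coordinate flips. A policy that knows a hidden vertex makes its agreement with that vertex grow geometrically in expectation. Its value is then linear, even though the payout at the horizon is exponentially small. A final test makes every other greedy policy worthless. The full proof is in Appendix B.2.

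## 4 Learning with Hidden States

Policy classes are often restricted because part of the state cannot be seen. In our example, a patient's private circumstances may affect both the lab results and the outcome of treatment. Regressing outcomes on individual lab results is then biased, but comparing averages across deployed policies is not.

Consider any episodic process with $A$ actions that restarts independently in each episode. At stage $h$ the learner sees an observation $o_h$, which may include the whole visible history, and rules map observations to actions. After acting, it receives $r_h\ge0$ and a *measurement* $f_h\in\mathbb R^d$ with $\|f_h\|\le1$. As before, $\sum_hr_h\le1$. The measurement may be arbitrarily correlated with the rewards and with hidden variables.

**Definition 4.1** (Linearity in the mean). For every $\pi\in\Pi$ and $h\in[H]$ there is a vector $\theta_h^\pi$ of norm at most $B$ with the following property. For every prefix $u\in U_1\times\dots\times U_h$, the policy $(u,\pi_{>h})$ satisfies
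$$\mathbb E\Big[\sum_{j\ge h}r_j\Big]=\big\langle\theta_h^\pi,\mathbb E[f_h]\big\rangle .$$

We again choose $\theta_h^\pi$ to depend only on $\pi_{>h}$. The definition is an exclusion restriction: the first $h$ rules affect the expected remaining reward only through the mean measurement. It follows from Definition 1.1 on a hidden state whenever $f_h$ is an unbiased measurement of $\phi_h(s_h,a_h)$. We do not assume that the hidden state can be decoded or that its dynamics have low rank.

**Theorem 4.2.** *Suppose Definition 4.1 holds for a class of width $w$. With probability at least $1-\delta$, a policy in $\Pi$ with gap at most $\varepsilon$ is found from*
$$\widetilde O\big(w\,A^2B^2d^2H^4(d+\log N)/\varepsilon^2\big)$$
*episodes.*

*Proof Sketch.* Importance weighting at one stage at a time turns $H+1$ episodes into a $3AB$-probe, and Theorem 2.2 applies. The full proof is in Appendix C.

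## 5 Conclusion

Under partial $q^\pi$-realizability, the worst-case regret over classes of width $w\le\exp(c\min\{d,H\})$, for a small constant $c$, is $\sqrt{wT}$ up to factors polynomial in $d$, $H$ and logarithms. Linear values for a restricted class suffice when its policies can be spliced, even if the state is hidden. Otherwise the learner may do no better than to treat each policy as a separate arm.

Several questions remain. We have not determined the best powers of $d$ and $H$. Our lower bound is a worst case over classes of a given width, so particular wide classes may be easy, and we do not treat tied softmax classes. Finally, Step 1 searches over $\Pi$. The hardness result of Karimi and Tan is an obstacle to a general polynomial-time method, but an oracle-efficient one may exist.

## A Proof of Theorem 2.2

### A.1 An identity for Step 4

**Lemma A.1.** *Suppose batch $k$ reaches Step 4 at stage $h$. Then $\sum_ic_i^2\le1$, and every hypothesis $(\pi,\theta)$ with $\pi_{h+1}=\pi_{h+1}^k$ satisfies*
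$$\Big|\zeta_h^k(\pi,\theta)-\sum_{i\in I_h}c_i\zeta_h^i(\pi,\theta)-\langle\theta_{h+1},\nu\rangle\Big|\le1 .$$
*For $h=H$ the condition on $\pi$ is vacuous and $\nu=0$.*

*Proof.* Let $\rho=Z^k-\sum_ic_iZ^i$. Since $\sum_ic_iZ^i=(\Lambda-\lambda I)\Lambda^{-1}Z^k$, we have $\rho=\lambda\Lambda^{-1}Z^k$. Hence
$$\sum_ic_i^2+\frac{\|\rho\|^2}\lambda=(Z^k)^\top\Lambda^{-1}\big(\Lambda-\lambda I+\lambda I\big)\Lambda^{-1}Z^k=(Z^k)^\top\Lambda^{-1}Z^k\le1 .$$
For every batch $i$,
$$\zeta_h^i(\pi,\theta)=\langle(\theta_h,-1),Z^i\rangle-\langle\theta_{h+1},Y_{h+1}^i(\pi_{h+1}^k)\rangle.$$
The expression in the lemma therefore equals $|\langle(\theta_h,-1),\rho\rangle|$, which is at most $\sqrt{(B^2+1)\lambda}\le1$. ∎

### A.2 Bound on the number of batches

This part of the proof is deterministic. We use the following standard fact.

**Fact A.2.** *Let $z_1,\dots,z_q\in\mathbb R^D$, $\alpha>0$ and $W_l=\alpha I+\sum_{j<l}z_jz_j^\top$. If $z_l^\top W_l^{-1}z_l\ge1$ for every $l$, then*
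$$2^q\le\Big(1+\frac{\sum_l\|z_l\|^2}{\alpha D}\Big)^D.$$

Indeed, each step at least doubles the determinant, and $\det W\le(\operatorname{tr}W/D)^D$.

**Bound on the sets $I_h$.** We have $\|Z^i\|^2\le2\sigma^2n_i$ and $\sum_in_i\le T$. By Step 3 and Fact A.2,
$$2^{|I_h|}\le(1+2\sigma^2B^2T)^{d+1}<2^{(d+1)L}.$$
Thus $|I_h|+1\le(d+1)L\le2dL$ at all times.

**Bound on the lists.** Suppose batch $k$ reaches Step 4, and apply Lemma A.1 to $(\pi^k,\theta^k)$. By (2) and Cauchy–Schwarz, $|\sum_ic_i\zeta_h^i|\le\beta$. Since $\zeta_h^k>\gamma$ and $\beta\ge2$,
$$\langle\theta_{h+1}^k,\nu\rangle>\gamma-\beta-1\ge2\beta\sqrt{dL}. \tag{4}$$
In particular, Step 4 is never reached with $h=H$, so the algorithm is well defined.

Suppose some list receives $q=dL$ vectors $\nu_1,\dots,\nu_q$, in this order. Let $\theta^{(l)}$ be the vector $\theta_{h+1}^k$ of the batch that appended $\nu_l$. The policy of that batch carries the label of the list, so (3) gives $|\langle\theta^{(l)},\nu_j\rangle|\le2\beta$ for $j<l$. With $W_l=(2\beta/B)^2I+\sum_{j<l}\nu_j\nu_j^\top$, it follows that
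$$(\theta^{(l)})^\top W_l\,\theta^{(l)}\le4\beta^2l\le4\beta^2dL .$$
By (4) and Cauchy–Schwarz, $\nu_l^\top W_l^{-1}\nu_l>1$. Moreover, $q\le T$, and each appended vector has norm at most
$$\sigma\Big(\sum_i|c_i|\sqrt{n_i}+\sqrt{n_k}\Big)\le\sigma\sqrt{2T}.$$
Fact A.2 now gives $2^{dL}\le(1+\sigma^2B^2T^2)^d<2^{dL}$, a contradiction. So every list has fewer than $dL$ vectors.

Every batch except possibly the last enlarges a set or a list. The number of batches is therefore at most
$$(H+1)(d+1)L+wHdL\le5wdHL=:K .$$

### A.3 Bound on the noise

**Lemma A.3.** *Let $\xi_1,\dots,\xi_T$ be martingale differences with $|\xi_t|\le\sigma$. With probability at least $1-\delta'$, for all $q\ge1$ and all disjoint nonempty intervals $E_1,\dots,E_q\subseteq[T]$,*
$$\sum_{i=1}^q\frac1{|E_i|}\Big(\sum_{t\in E_i}\xi_t\Big)^2\le4\sigma^2\big(q\ln(3T^2)+\ln(1/\delta')\big).$$

*Proof.* Fix the intervals and let $S_i=\sum_{t\in E_i}\xi_t/(\sigma\sqrt{|E_i|})$. Conditionally on everything before $E_i$, Hoeffding's lemma gives $\mathbb E\,e^{aS_i}\le e^{a^2/2}$ for all real $a$. For an independent standard normal $g$, under the same conditioning,
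$$\mathbb E\,e^{S_i^2/4}=\mathbb E\,e^{gS_i/\sqrt2}\le\mathbb E\,e^{g^2/4}=\sqrt2 .$$
Iterating over the intervals gives $\mathbb E\exp(\sum_iS_i^2/4)\le2^{q/2}$. By Markov's inequality, the claim fails for these intervals with probability at most $2^{q/2}(3T^2)^{-q}\delta'$. There are at most $T^{2q}$ choices of intervals, and $\sum_{q\ge1}(\sqrt2/3)^q<1$. ∎

We apply the lemma with $\delta'=\delta/(3HN)$ to the following sequences, indexed by probes.

- For each $0\le h\le H$ and each $\pi\in\Pi$ with $\pi_{>h+1}=\pi^*_{>h+1}$, the residuals $\xi_h(\pi)$ in (1). They depend on $\pi$ only through $\pi_{>h}$. So there are at most $N$ sequences for each $h<H$, and one for $h=H$.
- The differences $\sum_hr_h-J(\mu)$, where $\mu$ is the probed policy.

Each probed policy is determined by the past, so these are martingale differences bounded by $\sigma$. There are at most $HN+2\le3HN$ sequences. Let $\mathcal G$ be the event that the conclusion of Lemma A.3 holds for all of them. Then $\Pr(\mathcal G)\ge1-\delta$. For $q\le2dL$, the bound in the lemma is at most $\beta^2$.

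### A.4 The best policy is never eliminated

**Lemma A.4.** *On $\mathcal G$, the hypothesis $(\pi^*,\theta^{\pi^*})$ always satisfies (2) and (3).*

*Proof.* For $\pi\in\Pi$, the residual $\zeta_h^i(\pi,\theta^\pi)$ is the sum of $\xi_h(\pi)$ over batch $i$, divided by $\sqrt{n_i}$. The batches are disjoint intervals and $|I_h|\le2dL$, so (2) holds.

Now take $\nu\in C_{h+1,\chi_{h+1}(\pi^*)}$. Let $k$ be the batch that appended it, and consider $I_h$ as it was at that time. Then $\chi_{h+1}(\pi^k)=\chi_{h+1}(\pi^*)$, so by Definition 1.2,
$$\tilde\pi=(\pi^k_{\le h+1},\pi^*_{>h+1})\in\Pi .$$
This policy satisfies $\tilde\pi_{h+1}=\pi_{h+1}^k$ and $\theta_{h+1}^{\tilde\pi}=\theta_{h+1}^{\pi^*}$. Its stage-$h$ residuals form one of the sequences controlled by $\mathcal G$. Since $|I_h|+1\le2dL$,
$$\sum_{i\in I_h\cup\{k\}}\zeta_h^i(\tilde\pi,\theta^{\tilde\pi})^2\le\beta^2 .$$
Applying Lemma A.1 to $(\tilde\pi,\theta^{\tilde\pi})$ and then Cauchy–Schwarz gives
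$$|\langle\theta_{h+1}^{\pi^*},\nu\rangle|\le\beta\sqrt{1+\textstyle\sum_ic_i^2}+1\le\sqrt2\,\beta+1\le2\beta .$$
This is (3). ∎

### A.5 Putting everything together

Assume $\mathcal G$ and fix a batch $k$. By Lemma A.4, Step 1 is feasible and $v:=\langle\theta_0^k,e_1\rangle\ge J(\pi^*)$. Since $Y_{h+1}^k(\pi_{h+1}^k)=X_{h+1}^k$, the residuals telescope. After $n$ probes of the batch, with total rewards $g_1,\dots,g_n$,
$$\sum_{h=0}^H\zeta_h^k(\pi^k,\theta^k)=\frac1{\sqrt n}\sum_{t=1}^n(v-g_t).$$
Before the last probe of the batch, each term on the left is at most $\gamma$. The last probe has $J(\pi^*)-g_{n_k}\le1$. Hence
$$\sum_{t=1}^{n_k}\big(J(\pi^*)-g_t\big)\le(H+1)\gamma\sqrt{n_k}+1 .$$
On $\mathcal G$ we also have $\sum_t(g_t-J(\pi^k))\le\beta\sqrt{n_k}$. Adding the two bounds and using $\beta+1\le\gamma$,
$$n_k\big(J(\pi^*)-J(\pi^k)\big)\le(H+2)\gamma\sqrt{n_k}. \tag{5}$$
Summing (5) over at most $K$ batches bounds the total gap by
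$$(H+2)\gamma\sqrt{KT}\le3H\cdot4\beta\sqrt{dL}\cdot\sqrt{5wdHLT}\le27\beta\,dL\,H^{3/2}\sqrt{wT}.$$
A longest batch has $n_k\ge T/K$, so by (5) its gap is at most $(H+2)\gamma\sqrt{K/T}$. ∎

## B Lower bound derivations

### B.1 Proof of Theorem 3.1

Let $p=\lceil196\ln w\rceil$ and $m=\lceil\log_2w\rceil+1\ge2$. We take $d=p+2$ and $H=m+1$. Larger values are obtained by adding zero coordinates and stages with no reward.

**Two low-rank matrices.** There are unit vectors $v_1,\dots,v_w\in\mathbb R^p$ with $|\langle v_a,v_j\rangle|\le1/7$ for $a\ne j$. To see this, draw them uniformly from $\{\pm p^{-1/2}\}^p$. Each of the fewer than $w^2/2$ pairs fails with probability at most $2e^{-p/98}\le2/w^2$. Define
$$G_1(a,j)=\frac{7\langle v_a,v_j\rangle-1}6,\qquad G_h(a,j)=\frac{7\langle v_a,v_j\rangle+1}8\quad(h\ge2).$$
All diagonal entries equal 1. The off-diagonal entries lie in $[-1/3,0]$ for $G_1$, and in $[0,1/4]$ for $h\ge2$.

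**The class.** The actions are $[w]$, and $\phi'(s,a)=v_a$. Every $\vartheta$ selects the same action at all states and stages, and $\vartheta=v_j$ selects $j$. So the tied greedy class consists of the $w$ constant policies $\pi^{(1)},\dots,\pi^{(w)}$. Its width is $w$.

**The MDPs.** The family is indexed by $b\in[0,1/2]^w$. There are three kinds of *terminal* states. Each pays once and then leads to an absorbing state with no reward.

- The *neutral* state pays $1/2$.
- *Bonus ticket* $j$ pays 1 for action $j$ and $1/2$ for any other action.
- *Penalty ticket* $j$ pays 0 for action $j$ and $1/2$ for any other action.

The remaining states are *relay* states, which pay nothing. The initial state is the only one at stage 1. Each stage $2,\dots,m$ has one for every $s\in[w]$. Put $\kappa_h=2^{1-h}$ and
$$k_1(s,a)=\tfrac13,\qquad k_h(s,a)=|G_{h-1}(s,a)|\,\mathbf 1\{a\ne s\}\quad(h\ge2).$$
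From relay state $s$ at stage $h<m$, action $a$ leads

- to ticket $a$ with probability $k_h(s,a)\kappa_hb_a$, where the ticket is a bonus if $h=1$ and a penalty otherwise, and
- to relay state $a$ with probability $2k_h(s,a)$.

At stage $m$, it leads to penalty ticket $j$ with probability $k_m(s,a)\kappa_mb_jG_m(a,j)$, for each $j\in[w]$. In both cases the remaining probability goes to the neutral state. That probability is at least $1/6$, because $k_h\le1/3$ and $\kappa_m\le1/w$.

**Realizability.** Let $\tau_1=1$, and $\tau_h=-1$ for $h\ge2$. We claim that at relay states
$$2Q_h^{\pi^{(j)}}(s,a)-1=\tau_h\,k_h(s,a)\,\kappa_h\,b_j\,G_h(a,j). \tag{6}$$
For $h=m$ this is the definition of the transitions. Assume it for $h+1$. At relay state $a$ the policy plays $j$, and
$$2Q_{h+1}^{\pi^{(j)}}(a,j)-1=-\tfrac12\kappa_hb_j|G_h(a,j)|\,\mathbf 1\{a\ne j\}.$$
Therefore
$$2Q_h^{\pi^{(j)}}(s,a)-1=k_h(s,a)\kappa_hb_j\Big(\tau_h\mathbf 1\{a=j\}-|G_h(a,j)|\,\mathbf 1\{a\ne j\}\Big).$$
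By the signs of the entries of $G_h$, the bracket equals $\tau_hG_h(a,j)$. This proves (6).

At relay states let $\phi_h(s,a)=(\tfrac12,\;k_h(s,a),\;k_h(s,a)v_a)$. At other states let $\phi_h(s,a)=(r,0,0)$, where $r$ is the immediate reward. These features have norm at most 1 and do not depend on $b$. Since $G_h(a,j)$ is affine in $v_a$, (6) gives a parameter whose first coordinate is 1 and whose remaining coordinates have norm at most $\sqrt{50}/24$. So Definition 1.1 holds with $B=2$.

**Values.** By (6), $J(\pi^{(j)})=\tfrac12+b_j/6$. A return above $1/2$ requires a bonus ticket, which is issued only at the first transition. Hence any policy whatsoever has value at most $\tfrac12+\mathbb E[b_{a_1}]/6$.

**Information.** Let instance 0 have $b=(\tfrac14,\dots,\tfrac14)$, and let instance $j$ raise $b_j$ by $\Delta\le1/4$. Consider one transition from a relay state, and write its probability of issuing ticket $j$ as $\alpha_jb_j$. Then $\sum_j\alpha_j\le\kappa_h/3$ for $h<m$, and $\sum_j\alpha_j\le1/3$ for $h=m$.

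Instance $j$ moves probability $\alpha_j\Delta$ from the neutral state to ticket $j$. Bounding the KL divergence by the $\chi^2$ divergence, the transition contributes at most
$$\frac{(\alpha_j\Delta)^2}{\alpha_j/4}+\frac{(\alpha_j\Delta)^2}{1/6}\le6\alpha_j\Delta^2,$$
and it contributes nothing if $\alpha_j=0$. Other transitions and all rewards do not depend on $b$. Over one episode or one query, the quantities $\sum_j\alpha_j$ total at most 1.

Let $\mathbb P_j$ be the law of $T$ episodes or queries on instance $j$. The chain rule gives $\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le6T\Delta^2$. Now let $F_1,\dots,F_w\ge0$ be statistics with $\sum_jF_j\le1$, and suppose $T\Delta^2\le w/48$. By Pinsker's and Jensen's inequalities,
$$\frac1w\sum_j\mathbb E_jF_j\le\frac1w+\sqrt{\frac{3T\Delta^2}w}\le\frac34 . \tag{7}$$

**Regret.** Take $\Delta=\sqrt{w/(48T)}$, and let $F_j$ be the fraction of episodes whose first action is $j$. By (7), some instance has expected regret at least $\frac\Delta6\cdot\frac T4\ge\sqrt{wT}/170$.

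**Sample complexity.** Take $\Delta=18\varepsilon$, so that $T\le w/(16000\varepsilon^2)$ implies $T\Delta^2\le w/48$. On instance $j$, a policy with gap at most $\varepsilon$ starts with action $j$ with probability at least $2/3$. Let $F_j$ indicate that the output has this property. At most one $F_j$ is nonzero, so (7) gives the claim. ∎

### B.2 Proof of Theorem 3.2

The family is indexed by $\omega\in\{\pm1\}^p$. For $x\in\{\pm1\}^p$, let $k(x)=(p+\langle x,\omega\rangle)/2$ be the number of coordinates on which $x$ agrees with $\omega$. Put
$$q_h(x)=\Big(1+\frac1{3p}\Big)^{-h}\,\frac{k(x)}p\in[0,1].$$
The actions are 0 and 1. We set $\phi'(s,0)=0$ and $\phi'(s,1)=\psi(s)\in\mathbb R^{p+1}$, with coordinates indexed by $0,\dots,p$. The policy with parameter $\vartheta$ thus plays 1 exactly when $\langle\psi(s),\vartheta\rangle>0$. There is an absorbing *sink* with no reward and zero features.

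**The walk.** Stages $1,\dots,p^2$ have *walk states* $(x,i,t)$. Whenever one is entered, $i$ is drawn uniformly from $[p]$, and $t\in\{1,\dots,3p/4\}$ is drawn independently with
$$\Pr(t\le k)=\frac k{3(p-k)}\qquad(0\le k\le3p/4).$$
This function increases from 0 to 1, so it is a valid distribution function. The initial $x$ is uniform.

Action 1 flips $x_i$ and action 0 leaves it. Call the result $x'$. If $k(x')<3p/4$ and $h<p^2$, the walk continues from $x'$. Otherwise the process enters the test with probability $q_h(x')$, and the sink with the remaining probability. Walk states pay nothing.

Choose $\psi(x,i,t)$ so that, for all $\omega$,
$$\langle\psi(x,i,t),(1,\omega)\rangle=k(x)-t+\tfrac12-\tfrac p2(1+x_i\omega_i).$$
This is possible because the right side is affine in $\omega$. The policy $\pi^\omega$ with parameter $(1,\omega)$ then flips exactly when $x_i\ne\omega_i$ and $t\le k(x)$.

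**The test.** The test has steps $j=1,\dots,2p+1$. For $j\in\{2i-1,2i\}$ there are two states $(j,z)$ with $z=\pm1$. They have $\psi(j,z)=(-1)^j(e_i-ze_0)$, and action 0 passes. Every transition into step $j$ enters the state with $z=\omega_i$. The last step has a single state with $\psi=e_0$, where action 1 passes and pays 1.

Passing any earlier step leads to the next one. Failing a step, or finishing the last, leads to the sink. The horizon $H=p^2+2p+1$ leaves time to finish. A greedy policy passes all steps exactly when $\vartheta_0>0$ and $\vartheta_i=\omega_i\vartheta_0$ for all $i$. In that case it equals $\pi^\omega$.

**Realizability.** Every greedy policy other than $\pi^\omega$ fails the test, so its action values vanish on walk states. For $\pi^\omega$ we claim that the action value at stage $h$ is $q_h(x')$. This is immediate when the walk stops. When it continues, $k=k(x')<3p/4$, and the next action raises $k$ by one with probability
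$$\frac{p-k}p\cdot\frac k{3(p-k)}=\frac k{3p}.$$
Otherwise $k$ is unchanged. The expected value of $q_{h+1}$ after that action is thus $q_h(x')$, and the claim follows by backward induction.

On walk states, let the first $p+1$ features be $(1,x'/\sqrt p)/\sqrt2$ and let the others be zero. The corresponding block of the parameter is $(1+\frac1{3p})^{-h}(1,\omega/\sqrt p)/\sqrt2$ for $\pi^\omega$, and zero for the other policies.

At a test state, the failing action has value 0. For a given policy and stage, the passing action has a value in $\{0,1\}$ that depends only on the step $j$. Give the passing action at step $j$ a coordinate vector of its own, and give the failing action the zero vector. Definition 1.1 now holds with $d=3p+2$ and $B=\sqrt d$.

Neither feature map depends on $\omega$. There are $O(2^pp^2)$ states, so Sauer's lemma gives $\log|\Pi|=O(p^2)$.

**Hardness.** The policy $\pi^\omega$ never lowers $k$, so $J(\pi^\omega)\ge\frac12(1+\frac1{3p})^{-1}\ge\frac25$.

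Draw $\omega$ uniformly, and append one episode of the output policy to the learner's $T$ episodes. Couple this run with a run on a reference MDP in which the walk always lasts $p^2$ stages and then enters the sink. The reference run is independent of $\omega$. The two runs can first differ in only two ways:

- A step of the reference run has $k(x')\ge3p/4$. By Hoeffding's inequality, this has probability at most $e^{-p/8}$ per step.
- The test is entered from stage $p^2$. This has probability at most $(1+\frac1{3p})^{-p^2}\le e^{-p/4}$ per episode.

No reward is collected while the runs agree. The expected value of the output policy is therefore at most $2p^2(T+1)e^{-p/8}$. For a learner as in the theorem, it is at least $\frac12(\frac25-\frac1{10})=\frac3{20}$. Comparing the two bounds gives $T+1\ge e^{p/8}/(14p^2)$. ∎

## C Proof of Theorem 4.2

We build a probe of $\mu\in\Pi$ from $H+1$ episodes. One episode follows $\mu$ and supplies $r_1,\dots,r_H$. For each $h\in[H]$, another follows $\mu$ before stage $h$ and takes a uniformly random action $a_h$ at stage $h$. From that episode we set
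$$y_h(u)=A\,\mathbf 1\{a_h=u(o_h)\}\,f_h\qquad(u\in U_h).$$
Then $\|y_h(u)\|\le A$, and $\mathbb E\,y_h(u)$ is the mean of $f_h$ under the prefix $(\mu_{<h},u)$.

Fix $\pi\in\Pi$ and $0\le h\le H$, and let $\mathbb E'$ denote expectation under the policy $(\mu_{\le h},\pi_{>h})$. Applying Definition 4.1 to the prefixes $\mu_{\le h}$ and $(\mu_{\le h},\pi_{h+1})$ gives
$$\langle\theta_h^\pi,\mathbb E\,x_h\rangle=\mathbb E'\sum_{j\ge h}r_j,\qquad\langle\theta_{h+1}^\pi,\mathbb E\,y_{h+1}(\pi_{h+1})\rangle=\mathbb E'\sum_{j>h}r_j .$$
For $h=0$ the first identity holds by our conventions, and for $h=H$ the second does. The reward $r_h$ does not depend on later rules, so $\mathbb E'r_h$ equals its mean under $\mu$. Hence (1) has mean zero. Its absolute value is at most $2AB+1\le3AB$.

We have thus built a $3AB$-probe. Appendix A uses only Definitions 1.2 and 2.1, the bound $\|\theta_h^\pi\|\le B$, and the fact that $\theta_h^\pi$ depends only on $\pi_{>h}$. By Theorem 2.2, the policy of a longest batch has gap at most $\varepsilon$ with a budget of
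$$T=\widetilde O\big(w\,A^2B^2d^2H^3(d+\log N)/\varepsilon^2\big)$$
probes. Each probe uses $H+1$ episodes, which gives the stated bound. ∎
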